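# The Blind Sign-Error Algorithm Nearly Minimizes the Bit Error Rate of Linear Multiuser Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sign-error algorithm has been used in blind multiuser detection as an inexpensive substitute for the least mean square (LMS) algorithm. This work shows that it converges to a generally different detector, which nearly minimizes the bit error rate (BER) among linear detectors. The setting is a binary code-division multiple-access (CDMA) system with a known desired signature, stationary ergodic signals, white Gaussian noise, and symmetric log-concave narrow-band interference. The number of users, their signatures, and their powers are arbitrary. If $p_{\min}$ is the smallest BER of any linear detector, the limit of the averaged algorithm has BER at most $p_{\min}(\log_2(1/p_{\min})+7)$. Its power penalty at target BER $\alpha$ is $O(1/\log(1/\alpha))$ dB, uniformly over these systems. The leading term of the first bound and the order of the second are sharp. Every even convex cost of polynomial growth that is not affine in the absolute output, including the LMS cost, has an error floor of at least $1/8$ in some four-user system where the sign-error algorithm has none. Finally, for independent observations and a power margin of the same order, a dead-zone version reaches BER $\alpha$ from a number of symbols proportional, up to logarithms, to $1/\alpha$ times the total interference-to-noise ratio. In the worst case, the factor $1/\alpha$ is necessary even with training.**

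***Index Terms*—Adaptive filtering, blind multiuser detection, iterate average, minimum bit error rate, sign algorithm.**

## I. INTRODUCTION

Prompted by the iterate-averaging sign algorithms of Yin, Krishnamurthy, and Ion [20], this work asks how many bit errors their blind sign-error receiver makes. We find that replacing the output by its sign, a step taken to save multiplications, turns a least-squares receiver into one whose BER is close to the global minimum over linear receivers.

As in [20], the vector received during the $n$th symbol is

$$r_n=Ab_ns+w_n\in\mathbb R^N,\qquad w_n=\sum_{k=2}^K A_kb_k(n)s_k+\varsigma_n+\sigma\varpi_n. \tag{1}$$

The desired user has amplitude $A>0$, bit $b_n$, and signature $s$ with $|s|=1$. The interference $w_n$ consists of the other users, narrow-band interference (NBI) $\varsigma_n$, and white noise. A blind receiver knows $s$ but has no training bits. A linear detector decides $\operatorname{sgn}(c'r_n)$, where $c\in\mathcal C=\{c:c's=1\}$.

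The blind LMS algorithm [8] and its recursive least squares (RLS) counterpart minimize $\mathbf E(c'r_n)^2$ over $\mathcal C$, which gives the minimum mean-square error (MMSE) detector. With $\Pi=I-ss'$, the averaged sign-error algorithm is

$$c_{n+1}=c_n-\varepsilon_n\operatorname{sgn}(c_n'r_n)\,\Pi r_n,\qquad c_1=s,\qquad \overline c_n=\frac1n\sum_{k=1}^n c_k. \tag{2}$$

In [20], the CDMA performance of this recursion is evaluated around the MMSE detector under a Gaussian approximation. The simulations there measure the signal-to-interference ratio and rank it below LMS.

The figure that ultimately matters is the BER. The MMSE detector is often good in this respect [15], but it does not minimize the BER, which is a nonconvex function of $c$. Lupas and Verdú [11] found the linear detector with the best error exponent when the whole system is known. Algorithms aimed at the minimum BER were developed in [4], [16], [18], [19], among others, using training symbols, knowledge of the channel, or local search. We know of no earlier bound that keeps the BER of a blind adaptive algorithm within a logarithmic factor of the global minimum uniformly over systems.

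Theorem 2.5 gives such a bound for the unmodified algorithm (2), assuming independent equiprobable bits, white Gaussian noise, symmetric log-concave NBI, and ergodicity. The system may be overloaded, and it may be impossible to open the eye. No Gaussian approximation is made. Theorem 4.2 shows that, among even convex costs of polynomial growth, only the absolute value has this property.

The proof has two parts. First, on $\mathcal C$ the blind cost $\mathbf E|c'r_n|$ equals a constant plus twice the perceptron loss computed with the *true* bits. This identity is an instance of the loss factorization in [13]. The resulting flatness of the cost is familiar from echo cancellation, where it is treated as a defect [5]. We deduce that the limiting BER lies below every convex upper bound, in the sense of [12], on the BER of every linear detector.

Second, we show that for the interference in (1) the best convex bound exceeds the true error probability by at most a logarithmic factor. For log-concave tails a constant factor is classical [14], but sums of binary interferers do not have such tails. Our argument builds on the local tail bounds of Devroye and Lugosi [6] and especially on the techniques of Keller and Klein [9].

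Section II establishes convergence and the BER bounds. Section III treats constant step sizes and learning time. Section IV uses a family of systems with binary signatures to prove sharpness and the special role of the sign. Section V contains further remarks, and the longer proofs are in the Appendix.

Throughout, $z'$ is the transpose, $|z|$ the Euclidean norm, $z_+=\max(z,0)$, and $\operatorname{sgn}(0)=1$. For a standard normal $Z$, put $Q(u)=P(Z>u)$ and $\Psi(u)=\mathbf E(Z-u)_+$. The letter $C$ denotes a generic positive constant. The time index is dropped when only a distribution matters.

## II. ERROR PROBABILITY OF THE AVERAGED SIGN-ERROR ALGORITHM

### A. Convergence of the Algorithm

We work under the following condition.

**(A)** The sequence $\{(b_n,b_2(n),\dots,b_K(n),\varsigma_n)\}$ is stationary and ergodic. For each $n$, its $K+1$ entries are independent, the bits are equiprobable $\pm1$, and $\varsigma_n$ has a symmetric log-concave law, possibly degenerate. The $\varpi_n$ are independent and identically distributed (i.i.d.) $N(0,I)$ vectors, independent of that sequence, and $\sigma>0$.

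*Remark 2.1:* The NBI may be absent, Gaussian, or a stable autoregression driven by symmetrically truncated Gaussian noise. No mixing rate is needed. Bits must be independent only within one observation window, so overlapping symbols in asynchronous or multipath channels can be counted as additional users. Log-concave laws have all moments and are preserved by linear maps and convolution [3]. Hence $c'(\varsigma+\sigma\varpi)$ has an even, positive, log-concave density for each $c\in\mathcal C$.

For $c\in\mathcal C$, define

$$P_e(c)=P(c'w>A),\qquad G_c(t)=\mathbf E(c'w-t)_+,\qquad L(c)=\mathbf E|c'r|.$$

By symmetry, $P_e(c)$ is the BER of $c$. A detector with $c's\le0$ has BER at least $1/2$. Thus

$$p_{\min}=\inf_{c\in\mathcal C}P_e(c)$$

is the best BER available to a linear detector with complete knowledge of the system. Since $|c|\ge1$ on $\mathcal C$, we have $p_{\min}\ge Q(A/\sigma)/2>0$.

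*Lemma 2.2:* Under (A), $L(c)=A+2G_c(A)$, and $L$ has a unique minimizer $c_*$ in $\mathcal C$. Its BER $p_{\rm SE}=P_e(c_*)$ satisfies

$$p_{\rm SE}\le\frac{G_c(t)}{A-t}\qquad\text{for all }c\in\mathcal C\text{ and }t<A. \tag{3}$$

*Proof:* The formula for $L$ follows by averaging over the desired bit, since $(|z+A|+|z-A|)/2=A+(|z|-A)_+$. Conditioning on everything but the white noise gives

$$L(c)\ge\lambda|c|,\qquad \lambda=\sigma\sqrt{2/\pi}. \tag{4}$$

Distinct points of $\mathcal C$ are linearly independent, and $r$ has a positive density. Their outputs therefore have opposite signs with positive probability, so $L$ is strictly convex on $\mathcal C$. Together with (4), this gives existence and uniqueness.

Let $\mathcal E=\{c_*'w>A\}$. Because $c_*'w$ has no atoms, the derivative of $L$ at $c_*$ in the direction $c-c_*$ is $2\mathbf E1_{\mathcal E}(c-c_*)'w$. This derivative vanishes, so

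$$(A-t)p_{\rm SE}\le\mathbf E1_{\mathcal E}(c_*'w-t)=\mathbf E1_{\mathcal E}(c'w-t)\le G_c(t).\qquad\square$$

Convergence under mixing conditions is treated in [20]. The Appendix proves the version needed here.

*Theorem 2.3:* Assume (A), and let $\varepsilon_n=n^{-\gamma}$ with $1/2<\gamma<1$. Then $\overline c_n\to c_*$ and $P_e(\overline c_n)\to p_{\rm SE}$ with probability 1 (w.p. 1).

### B. Near-Optimality of the Limit

To use (3), we must bound $G_c$ by the error probability of $c$ itself, however small that probability is. The next lemma, proved in the Appendix, does this.

*Lemma 2.4:* Let $W=\sum_ka_kx_k+\xi$ be a finite sum of independent variables, where the $x_k$ are equiprobable signs and $\xi$ has an even, positive, log-concave density. Put $F(y)=P(W>y)$ and $G(y)=\mathbf E(W-y)_+$. Fix $t$, and let $q=F(t)$ and $\ell=\log_2(1/q)$.

a) If $q(\ell+3)<1$, there is a $\delta>0$ such that

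$$G(t)\le4\delta q,\qquad G(t-\delta)\le\delta q(\ell+7).$$

b) If $t>0$ and $\ell>2$, then with $h=t/(\ell-2)$,

$$F(y+3h)\le F(y)/2\quad\text{for all }y\ge t,\qquad G(t)\le6hq.$$

For $0<\alpha<1/4$, define

$$\kappa_\alpha=\frac{6}{\log_2(1/\alpha)-2}.$$

Call $A_0>0$ an *$\alpha$-sufficient amplitude* if $P(c'w>A_0)\le\alpha$ for some $c\in\mathcal C$. In words, some linear detector would have BER at most $\alpha$ if the desired user had amplitude $A_0$ and the interference were unchanged. For such a $c$, part b) gives

$$G_c(A_0)\le\alpha\kappa_\alpha A_0. \tag{5}$$

The following is our main result.

*Theorem 2.5:* Assume (A).

i) The limiting BER of the sign-error algorithm satisfies

$$p_{\rm SE}\le p_{\min}\left(\log_2\frac1{p_{\min}}+7\right). \tag{6}$$

ii) If $0<\alpha<1/4$, $A_0$ is $\alpha$-sufficient, and $A\ge(1+\kappa_\alpha)A_0$, then $p_{\rm SE}\le\alpha$.

*Proof:* Fix $c\in\mathcal C$, and let $q=P_e(c)$ and $\ell=\log_2(1/q)$. We claim that $p_{\rm SE}\le q(\ell+7)$. This is trivial if $q(\ell+3)\ge1$. Otherwise, apply Lemma 2.4 a) to $W=c'w$ at the threshold $A$, and use (3) with $t=A-\delta$. Letting $q\downarrow p_{\min}$ proves i). Part ii) follows from (5) and from (3) with $t=A_0$. $\square$

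Thus the power penalty against the best fully informed linear receiver is at most $20\log_{10}(1+\kappa_\alpha)$ dB. This is about 2.5 dB at $\alpha=10^{-6}$, and it tends to zero with $\alpha$. Neither bound involves $N$, $K$, the cross correlations, or the near–far ratio.

*Remark 2.6:* Larger constellations can also be treated. An interferer using $2^j$-level pulse amplitude modulation is a sum of $j$ binary users with a common signature, so it is already covered.

Suppose instead that the desired symbol is uniform on $\{\pm1,\pm3,\dots,\pm(2m-1)\}$. The usual slicer has symbol error rate $(2-1/m)P_e(c)$, and (6) holds with 11 in place of 7. To see this, let $t_j=(2j-1)A$. Then $L(c)=m^{-1}\sum_{j\le m}[t_j+2G_c(t_j)]$, and the first-order condition gives $\sum_j\mathbf E1_{\{c_*'w>t_j\}}(c'w-t_j)\ge0$. Hence

$$\delta P_e(c_*)\le G_c(A-\delta)+\sum_{j\ge2}G_c(t_j).$$

We may assume $q(\ell+11)<1$, which forces $\ell>7/2$. Lemma 2.4 b) then gives $G_c(t_{j+1})\le G_c(t_j)/2$. With $\delta$ from part a), the last sum is at most $G_c(A)\le4\delta q$, as required.

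For a fixed system whose eye can be opened, the logarithm in (6) disappears as the noise vanishes. Define the normalized eye opening

$$d(c)=\frac{A-\sum_{k\ge2}A_k|c's_k|}{|c|}.$$

The asymptotic efficiency of $c$ is $(d(c)_+/A)^2$, so a maximizer of $d$ is the optimal linear detector of [11].

*Theorem 2.7:* Assume (A) with no NBI, and fix the amplitudes and signatures. Suppose that $d(c)>0$ for some $c\in\mathcal C$, as is the case when $s\notin\operatorname{span}\{s_2,\dots,s_K\}$. Then $d$ has a unique maximizer $c^\circ$ in $\mathcal C$, and as $\sigma\to0$,

$$c_*\to c^\circ,\qquad p_{\rm SE}/p_{\min}\to1.$$

## III. CONSTANT-STEP-SIZE ALGORITHMS AND LEARNING TIME

### A. Constant-Step-Size Sign-Error Algorithm

Inequality (3) has a finite-time form that needs no model for the interference. It is a blind counterpart of the perceptron mistake bound [7].

*Theorem 3.1:* Let $r_n=Ab_ns+w_n$ with $\mathbf E|w_n|^2<\infty$. Suppose that each $b_n$ is an equiprobable sign independent of $(w_1,\dots,w_n,b_1,\dots,b_{n-1})$. Run (2) with $\varepsilon_n=\varepsilon>0$, and put $\widehat b_k=\operatorname{sgn}(c_k'r_k)$. Then, for all $c\in\mathcal C$ and $t<A$,

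$$(A-t)\sum_{k=1}^nP(\widehat b_k\ne b_k)\le\sum_{k=1}^n\mathbf E(-b_kc'w_k-t)_++\frac{|c-s|^2}{4\varepsilon}+\frac\varepsilon4\sum_{k=1}^n\mathbf E|\Pi w_k|^2.$$

*Proof:* Let $I_k=1_{\{\widehat b_k\ne b_k\}}$, so that $\widehat b_k=b_k(1-2I_k)$. Since $c_k-c$ is orthogonal to $s$,

$$|c_{k+1}-c|^2=|c_k-c|^2-2\varepsilon b_k(1-2I_k)(c_k-c)'w_k+\varepsilon^2|\Pi w_k|^2.$$

The term $b_k(c_k-c)'w_k$ has mean zero. Summing gives

$$4\varepsilon\sum_{k\le n}\mathbf EI_kb_k(c-c_k)'w_k\le|c-s|^2+\varepsilon^2\sum_{k\le n}\mathbf E|\Pi w_k|^2.$$

An error implies $-b_kc_k'w_k\ge A$. Therefore

$$I_kb_k(c-c_k)'w_k\ge(A-t)I_k-(-b_kc'w_k-t)_+,$$

and the assertion follows. $\square$

If (A) also holds, each term of the first sum on the right equals $G_c(t)$. Both bounds of Theorem 2.5 then apply to the long-run error rate as $\varepsilon\to0$. With the best $\varepsilon$, the excess error rate in the bound is of order $n^{-1/2}$. Certifying a BER of order $\alpha$ in this way takes about $\alpha^{-2}$ symbols.

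### B. Averaged Sign Algorithm With a Dead Zone

The learning time can be shortened by updating only on the largest outputs. Given a target BER $\alpha\in(0,1/4)$, let $c_1=s$, $\tau_1=0$, and

$$\begin{aligned}I_n&=1_{\{|c_n'r_n|>\tau_n\}},\\ c_{n+1}&=c_n-\varepsilon I_n\operatorname{sgn}(c_n'r_n)\,\Pi r_n,\\ \tau_{n+1}&=\tau_n+\varepsilon M^2(I_n-\alpha).\end{aligned} \tag{7}$$

The detector is again the average $\overline c_n$. Recursions of this type appear in online support vector regression [10], and they minimize the conditional value at risk [17] of $|c'r|$. Our analysis uses the fact that outputs beyond $\pm2A$ are at least as frequent as errors. See [21] for related label-free estimation of the BER.

In (7), $M\ge\sigma$ is any number satisfying

$$\mathbf E(|\Pi w|^2-M^2)_+\le\alpha M^2. \tag{8}$$

One may take $M=C(\mathbf E|w|^2)^{1/2}\log_2(1/\alpha)$ with a universal $C$. Indeed, the Khinchin and Borell [3] moment inequalities, applied to each coordinate and combined by Minkowski's inequality, give $(\mathbf E|\Pi w|^j)^{1/j}\le Cj(\mathbf E|w|^2)^{1/2}$ for $j\ge2$. The left side of (8) is at most $M^{2-j}\mathbf E|\Pi w|^j$, and we choose $j=\log_2(1/\alpha)$.

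*Theorem 3.2:* Assume (A) with $\{r_n\}$ i.i.d., and let $M\ge\sigma$ satisfy (8). Let $A_0$ be $\alpha$-sufficient, and suppose that $\Delta=A-(1+2\kappa_\alpha)A_0>0$. Then, for $\varepsilon>0$ and $n\ge1/\alpha$, algorithm (7) satisfies

$$P\big(P_e(\overline c_n)>\alpha\big)\le\frac1\Delta\left(\frac{8A^2}{\sigma^2\varepsilon\alpha n}+3\varepsilon M^2\right).$$

For $0<\eta<1$ and $\varepsilon=\eta\Delta/(6M^2)$, this probability is at most $\eta$ once $n\ge96A^2M^2/(\sigma^2\Delta^2\eta^2\alpha)$. If $A\ge(1+3\kappa_\alpha)A_0$, then $A/\Delta\le3+1/\kappa_\alpha$, so it suffices that

$$n\ge C\,\frac{\mathbf E|w|^2}{\sigma^2\eta^2}\cdot\frac{\log^4(1/\alpha)}{\alpha}.$$

Training symbols cannot remove the factor $1/\alpha$.

*Theorem 3.3:* There is a universal $C_0>0$ such that, for all small $\alpha$, there are two systems with the following properties.

i) Both satisfy the hypotheses of Theorem 3.2 with $\Delta\ge1$, and $A$, $M$, and $1/\sigma$ are all $O(\log(1/\alpha))$.

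ii) Consider any rule that chooses a linear detector from $n\le C_0/\alpha$ i.i.d. training pairs $(r_k,b_k)$. In one of the two systems, its BER exceeds $\alpha$ with probability at least $1/3$.

## IV. CASE STUDY: OVERLOADED SYSTEMS WITH BINARY SIGNATURES

### A. Signal Model

Let $N\ge3$ and $K=N+1$, with no NBI. Let $s=(1,\dots,1)'/\sqrt N$, and obtain $s_{k+1}$ from $s$ by reversing its $k$th chip. The vectors $s_2,\dots,s_{N+1}$ form a basis and sum to $(N-2)s$.

Given $m\in(0,\infty)^N$ and $\beta>0$, set $A_{k+1}=\beta/((N-2)m_k)$. Describe a detector by its residual amplitudes $a_k=A_{k+1}c's_{k+1}$. Then $c\mapsto a$ is an affine bijection from $\mathcal C$ onto the hyperplane

$$\{a\in\mathbb R^N:m'a=\beta\}. \tag{9}$$

Moreover, $c'w$ has the law of $a'x+\sigma|c|Z$, where $x$ is uniform on $\{\pm1\}^N$ and independent of $Z$.

### B. Sharpness of the Bounds

*Theorem 4.1:* For each $N\ge3$, there is a system of this form with $A=1$ such that, as $\sigma\to0$,

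$$p_{\rm SE}\to N2^{-N},\qquad\limsup p_{\min}\le2^{-N},$$

and $P(c'w>1-1/(2N))\to(N-1)2^{-N}$ for some $c\in\mathcal C$.

It follows that

$$\liminf_{\sigma\to0}\frac{p_{\rm SE}}{p_{\min}\log_2(1/p_{\min})}\ge1.$$

Since $N$ is arbitrary, the leading term of (6) is exact, including its constant.

Next take $N\ge4$ and $\alpha=(N-\tfrac12)2^{-N}$. For small $\sigma$, the amplitude $1-1/(2N)$ is $\alpha$-sufficient, while $p_{\rm SE}>\alpha$ at amplitude 1. Hence $\kappa_\alpha$ cannot be replaced by $o(1/\log(1/\alpha))$.

### C. Other Error Nonlinearities

Replacing $\operatorname{sgn}$ in (2) by an odd nondecreasing function gives a stochastic gradient algorithm for $\mathbf E\rho(c'r)$, where $\rho$ is even and convex. The next theorem shows that the guarantee is then lost.

*Theorem 4.2:* Let $\rho$ be even and convex, with at most polynomial growth, and not of the form $\rho(z)=\beta_0+\beta_1|z|$. There is a system of the above form with $N=3$ and $K=4$ such that, as $\sigma\to0$, $p_{\rm SE}$ decays exponentially in $1/\sigma^2$, whereas any minimizers $c_\sigma$ of $\mathbf E\rho(c'r)$ over $\mathcal C$ satisfy

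$$\liminf_{\sigma\to0}P_e(c_\sigma)\ge1/8.$$

### D. A Numerical Example

Take $N=3$ and amplitudes $(A,A_2,A_3,A_4)=(1,0.8,2,2)$. The hyperplane (9) is $1.25a_1+0.5a_2+0.5a_3=1$.

As $\sigma\to0$, the MMSE detector approaches the point of least norm, $a=(20,8,8)'/33$. These residuals sum to $36/33>1$, so the eye is closed and the BER tends to $1/8$.

The detector $c=(\sqrt3/2)(0,1,1)'$ leaves $a=(0.8,0,0)'$ and has BER at most $Q(0.16/\sigma)$. By Theorem 2.7, $p_{\rm SE}\le(1+o(1))Q(0.16/\sigma)$. The detector sought by blind LMS and RLS therefore loses one bit in eight, while the sign-error detector becomes error free.

## V. FURTHER REMARKS

The benchmark $p_{\min}$ is hard to approach within a constant factor even when nothing has to be learned.

*Proposition 5.1:* Fix $C\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure, given the rational data $A$, $s$, $A_ks_k$, and $\sigma$ of an arbitrary system (1) without NBI, always returns a $c\in\mathcal C$ with $P_e(c)\le Cp_{\min}$.

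This concerns time polynomial in the size of the system. It leaves open whether a blind algorithm can attain a constant factor in time that is also polynomial in $1/p_{\min}$.

Our comparisons are with linear detectors, and they require the desired signature to be known exactly. They do not assert that the sign-error detector beats the MMSE detector in every system. They are also consistent with the simulations in [20], since the MMSE detector maximizes the signal-to-interference ratio measured there. The constant 7 in (6) and the constant 6 in $\kappa_\alpha$ have not been optimized. Signature mismatch and nonlinear receivers are natural subjects for further study.

## APPENDIX

### A. Proof of Theorem 2.3

Under (A), $\{r_n\}$ is stationary and ergodic. All estimates below hold w.p. 1. Put $\widetilde c_k=c_k-c_*$.

1) *Upper bound on the accumulated cost.* Since $\widetilde c_k$ is orthogonal to $s$,

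$$|\widetilde c_{k+1}|^2\le|\widetilde c_k|^2-2\varepsilon_k(|c_k'r_k|-|c_*'r_k|)+\varepsilon_k^2|r_k|^2. \tag{10}$$

The ergodic theorem and summation by parts give $\sum_{k\le n}\varepsilon_k(|r_k|+|r_k|^2)=O(n^{1-\gamma})$. Hence $|\widetilde c_n|^2=O(n^{1-\gamma})$. Also $|c_{k+1}-c_k|\to0$, because $|r_k|^2/k\to0$.

Divide (10) by $2\varepsilon_k$, sum, and use $k^\gamma-(k-1)^\gamma\le k^{\gamma-1}$. This yields

$$\sum_{k\le n}|c_k'r_k|\le nL(c_*)+\sum_{k\le n}\zeta_k|\widetilde c_k|+o(n),\qquad\zeta_k=k^{\gamma-1}|\widetilde c_k|\to0. \tag{11}$$

2) *Averaging on a compact set.* Choose $R>L(c_*)/\lambda$. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to 1 for $|c|\le R$ and to 0 for $|c|\ge R+1$. The function $h(c,r)=\chi(c)(|c'r|-L(c))$ has mean zero for fixed $c$. Its absolute value and its Lipschitz constant in $c$ are at most $C(1+|r|)$.

Since the increments of $c_k$ vanish, for each fixed $m$,

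$$\sum_{k\le n}h(c_k,r_k)=\sum_{k\le n}\frac1m\sum_{j=1}^mh(c_k,r_{k+j})+o(n).$$

By the ergodic theorem,

$$\limsup_n\frac1n\Big|\sum_{k\le n}h(c_k,r_k)\Big|\le\mathbf E\sup_c\Big|\frac1m\sum_{j=1}^mh(c,r_j)\Big|.$$

The right side tends to zero as $m\to\infty$, by the Lipschitz bound and the mean ergodic theorem on finite nets of the support of $\chi$. Thus $\sum_{k\le n}h(c_k,r_k)=o(n)$.

3) *Large iterates.* Condition on all bits, all NBI values, and $\varpi_1,\dots,\varpi_{k-1}$. Then $|c_k'r_k|$ has mean at least $\lambda|c_k|$ and variance at most $\sigma^2|c_k|^2=O(k^{1-\gamma})$. Apply the martingale strong law to the terms $(1-\chi(c_k))|c_k'r_k|$ and add the result of step 2). We obtain

$$\sum_{k\le n}|c_k'r_k|\ge\sum_{k\le n}g(c_k)-o(n),\qquad g(c)=\chi(c)L(c)+(1-\chi(c))\lambda|c|.$$

On $\mathcal C$, the function $g$ is continuous, is at least $\lambda|c|$, and exceeds $L(c_*)$ except at $c_*$, where it equals $L(c_*)$. So for each $\eta>0$ there is a $\mu>0$ with $g(c)\ge L(c_*)+\mu(|c-c_*|-\eta)$.

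Comparison with (11) gives $\limsup_nn^{-1}\sum_{k\le n}|\widetilde c_k|\le\eta$. Hence $\overline c_n\to c_*$. Continuity of $P_e$ completes the proof. $\square$

### B. Proof of Lemma 2.4

We first extend the relaxed log-concavity lemma of Keller and Klein [9, Lemma 1.13] to sums with an unbounded log-concave term. The exchange of an initial segment is their device, and the second case below handles the additional term.

*Lemma A.1:* Let $V=\sum_ka_kx_k+\xi$ be as in Lemma 2.4, with $0\le2a_k\le m$ for some $m>0$. Put $H(y)=P(V>y)$. For $u<v$ and $h>0$,

$$H(v+h+m)H(u)\le H(v)H(u+h).$$

*Proof:* Let $\widetilde V=\sum_ka_k\widetilde x_k+\widetilde\xi$ be an independent copy of $V$. After subtracting $H(v+h+m)H(u+h)$ from both sides, the claim becomes $P(\Omega_0)\le P(\Omega_1)$, where

$$\begin{aligned}\Omega_0&=\{V>v+h+m,\ u<\widetilde V\le u+h\},\\ \Omega_1&=\{V>u+h,\ v<\widetilde V\le v+h+m\}.\end{aligned}$$

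Put $d=v-u$ and $D_j=\sum_{k\le j}a_k(x_k-\widetilde x_k)$, and let $D$ be the full sum. Define a map on $\Omega_0$ as follows.

*Case i):* Some $D_j$ is at least $d$. Take the first such $j$, and exchange $x_k$ with $\widetilde x_k$ for $k\le j$. This sends $(V,\widetilde V)$ to $(V-T,\widetilde V+T)$ with $T=D_j\in[d,d+m)$.

*Case ii):* All $D_j$ are less than $d$. Exchange all the signs, and replace $(\xi,\widetilde\xi)$ by $(\xi-e,\widetilde\xi+e)$, where $e=d-D>0$. The effect on $(V,\widetilde V)$ is the same, with $T=d$. On $\Omega_0$ we have $V-\widetilde V>d$, so $\xi-\widetilde\xi>e$. Log-concavity of the density $f$ of $\xi$ then gives

$$f(\xi-e)f(\widetilde\xi+e)\ge f(\xi)f(\widetilde\xi).$$

In both cases the image lies in $\Omega_1$. The map is injective on sign configurations: the new partial sums first reach $(-\infty,-d]$ at index $j$ in Case i), and never reach it in Case ii). For each sign configuration, the map translates $(\xi,\widetilde\xi)$ without decreasing its density. Hence $P(\Omega_0)\le P(\Omega_1)$. $\square$

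We return to Lemma 2.4 and assume $a_1\ge a_2\ge\cdots\ge0$. As in [9], we separate large weights from small ones. For a cutoff $m>0$, let $B$ be the number of $k$ with $2a_k>m$. Set

$$U=\sum_{k\le B}a_kx_k,\qquad H(y)=P(W-U>y),\qquad t_0=t-\sum_{k\le B}a_k.$$

Then $F(y)=\mathbf EH(y-U)$, and $y-U\ge t_0$ whenever $y\ge t$. Considering the event that the first $B$ signs are positive gives

$$2^{-B}H(t_0)\le q. \tag{12}$$

Suppose that

$$H(u+h)\le H(u)/2\quad\text{for some }u<t_0. \tag{13}$$

Lemma A.1 then gives $H(v+h+m)\le H(v)/2$ for all $v\ge t_0$. Averaging over $U$ and summing a geometric series, we get

$$F(y+h+m)\le F(y)/2\quad(y\ge t),\qquad G(t)=\int_t^\infty F(y)\,dy\le2(h+m)q. \tag{14}$$

It remains to verify (13) with suitable $h$ and $m$.

*Part a):* Since $F$ is continuous, there is a $\delta>0$ with $F(t-\delta)=q(\ell+3)$. Take $m=h=\delta$.

Split the event $\{W>t-\delta\}$ according to the first $j\le B$, if any, with $x_j=-1$. Reversing that sign raises $W$ by more than $\delta$. The $j$th piece therefore has probability at most

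$$P(x_1=\cdots=x_j=1,\ W>t)\le\min(q,2^{-j}).$$

Because $2^z\le1+z$ on $[0,1]$,

$$\sum_{j\ge1}\min(q,2^{-j})=q\big(\lfloor\ell\rfloor+2^{\ell-\lfloor\ell\rfloor}\big)\le q(\ell+1).$$

The remaining piece has probability $2^{-B}H(t_0-\delta)$, which must therefore be at least $2q$. By (12), condition (13) holds with $u=t_0-\delta$. Now (14) gives $G(t)\le4\delta q$, and

$$G(t-\delta)\le\delta F(t-\delta)+G(t)\le\delta q(\ell+7).$$

*Part b):* Take $h=t/(\ell-2)$ and $m=2h$, so that $a_k>h$ for $k\le B$.

We first show that $t_0>0$. Otherwise, let $j\le B$ be the first index with $a_1+\cdots+a_j\ge t$. Then $(j-1)h<t$, so $j<\ell-1$. Symmetry of the remaining sum gives $q\ge2^{-j-1}>2^{-\ell}$, a contradiction.

Let $n_0=\lceil t_0/h\rceil$. Since $t_0\le t-Bh$, we have $n_0<\ell-1-B$. By (12),

$$H(n_0h)\le2^{B-\ell}<2^{-n_0-1}=2^{-n_0}H(0).$$

Hence $H(ih+h)\le H(ih)/2$ for some $0\le i<n_0$. Since $ih<t_0$, this is (13), and (14) gives both assertions. $\square$

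### C. Proof of Theorem 2.7

Since $d(c)\le A/|c|$, the function $d$ attains its maximum $d^\circ>0$, and maximizing sequences are bounded. The function $A-\sum_kA_k|c's_k|-d^\circ|c|$ is strictly concave and nonpositive on $\mathcal C$, and it vanishes exactly at the maximizers. So the maximizer $c^\circ$ is unique, and every maximizing sequence converges to it.

Considering the worst pattern of interfering bits gives

$$2^{1-K}Q(d(c)/\sigma)\le P_e(c)\le Q(d(c)/\sigma).$$

Choose $\widehat c$ with $P_e(\widehat c)\le(1+\sigma)p_{\min}$. By (6) and the upper bound, both $c=c_*$ and $c=\widehat c$ satisfy

$$\limsup_{\sigma\to0}\sigma^2\ln P_e(c)\le-(d^\circ)^2/2.$$

The lower bound then forces $d(c)\to d^\circ$, so both detectors converge to $c^\circ$.

Put $X(c)=(A-\sum_kA_kb_kc's_k)/|c|$. Then

$$P_e(c)=\mathbf EQ(X(c)/\sigma),\qquad G_c(A)=\sigma|c|\,\mathbf E\Psi(X(c)/\sigma).$$

Let $c\to c^\circ$ and $\sigma\to0$. The finitely many bit patterns with $X(c^\circ)>d^\circ$ are exponentially negligible in both expectations. Since $\Psi(u)\sim Q(u)/u$ as $u\to\infty$,

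$$G_c(A)\sim\frac{\sigma^2|c^\circ|}{d^\circ}P_e(c).$$

By Lemma 2.2, $G_{c_*}(A)\le G_{\widehat c}(A)$. Hence $p_{\rm SE}\le(1+o(1))p_{\min}$. $\square$

### D. Proof of Theorem 3.2

Define the convex function

$$J(c,\tau)=\alpha\tau+\mathbf E(|c'r|-\tau)_+,\qquad(c,\tau)\in\mathcal C\times\mathbb R.$$

1) *If $J(c,\tau)\le2A\alpha$, then $P_e(c)\le\alpha$.* The expectation in $J$ is positive, so $\tau<2A$. Moreover, $P(|c'r|>2A)\ge P(bc'w>A)=P_e(c)$. Hence

$$(2A-\tau)P_e(c)\le\mathbf E(|c'r|-\tau)_+\le\alpha(2A-\tau).$$

2) *The minimum of $J$ is at most $\alpha(2A-\Delta)$.* For the detector $c$ in (5),

$$J(c,A+A_0)=\alpha(A+A_0)+G_c(A_0)+G_c(A_0+2A)\le\alpha(2A-\Delta).$$

Also $J(c,\tau)\ge\alpha\max\{L(c),|\tau|\}$. By (4), a minimizer $(c^\alpha,\tau^\alpha)$ exists, and it satisfies $|c^\alpha|^2\le2\pi A^2/\sigma^2$ and $|\tau^\alpha|\le2A$.

3) *The average approaches the minimum.* Put

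$$V_k=|c_k-c^\alpha|^2+(\tau_k-\tau^\alpha)^2/M^2.$$

Since $|s-c^\alpha|\le|c^\alpha|$, we have $V_1\le(2\pi+4)A^2/\sigma^2$. Recursion (7) is a stochastic subgradient recursion for $J$, so

$$\mathbf EV_{k+1}\le\mathbf EV_k-2\varepsilon\mathbf E[J(c_k,\tau_k)-\min J]+\varepsilon^2\mathbf E[I_k|\Pi w_k|^2+M^2(I_k-\alpha)^2].$$

By (8), the last expectation is at most $2M^2(\mathbf EI_k+\alpha)$. The recursion for $\tau_k$ gives $\sum_{k\le n}I_k=\alpha n+\tau_{n+1}/(\varepsilon M^2)$. Let $\overline\tau_n$ be the average of $\tau_1,\dots,\tau_n$. Summation and convexity yield

$$2\varepsilon n\,\mathbf E[J(\overline c_n,\overline\tau_n)-\min J]\le V_1+4\varepsilon^2M^2\alpha n+\mathbf E[2\varepsilon\tau_{n+1}-V_{n+1}].$$

Apply $2\varepsilon z\le z^2/M^2+\varepsilon^2M^2$ with $z=\tau_{n+1}-\tau^\alpha$ and with $z=\tau^\alpha$. This bounds the last expectation by $4A^2/\sigma^2+2\varepsilon^2M^2$. Since $\alpha n\ge1$,

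$$\mathbf E[J(\overline c_n,\overline\tau_n)-\min J]\le\frac{8A^2}{\sigma^2\varepsilon n}+3\varepsilon M^2\alpha.$$

By steps 1) and 2), $P_e(\overline c_n)>\alpha$ requires this gap to exceed $\alpha\Delta$. Markov's inequality finishes the proof. $\square$

### E. Proof of Theorem 3.3

Take $N=2$, $K=1$, $s=(1,0)'$, and $A=\ln(1/(30\alpha))$, with $\alpha$ so small that $A\ge35$. Define $\sigma$ by $Q(1/(25\sigma))=\alpha$. Let $X$ have density $e^{-|x|}/2$, and let $Y$ be independent and uniform on $[-1,1]$. In system $\pm$, the NBI is i.i.d. with the law of $(X,Y)$ conditioned on

$$|X\pm24Y|\le A-11.$$

Both laws are symmetric and log-concave, with bounded second moments.

The detector $(1,\pm24)'$ has norm below 25, so $A_0=A-10$ is $\alpha$-sufficient. Since $2\kappa_\alpha A_0\le12\ln2<9$, we have $\Delta\ge1$. This proves i).

Consider $c=(1,\theta)'$ with $\theta\le0$ in system $+$. The event $\{A\le X\le A+1,\ Y\le-1/2\}$ lies in the conditioning set, and on it $c'\varsigma\ge A$. The output noise is positive with probability $1/2$, so

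$$P_e(c)\ge e^{-A}(1-e^{-1})/16>\alpha.$$

Likewise, every $\theta\ge0$ fails in system $-$. Thus no linear detector succeeds in both systems.

Each conditioning removes probability at most $P(|X|>A-35)=30e^{35}\alpha$. The two laws of the training sample are therefore within total variation distance $60e^{35}\alpha n$, which is at most $1/3$ for a suitable $C_0$. The two failure probabilities then sum to at least $2/3$. $\square$

### F. Proof of Theorem 4.1

Let $\mathcal E$ consist of the $N$ sign vectors with $x_1=1$ and at most one negative coordinate. Its centroid is $m=(1,\mu,\dots,\mu)'$, where $\mu=1-2/N$. Use the system of Section IV-A with this $m$, with $\beta=1+N^{-2}$, and with $A=1$.

Choose $a_2,\dots,a_N\ge0$ with sum $T$. Then (9) gives $a_1=\beta-\mu T$. If $x_1=-1$, then $a'x<2T-1$. If $x_1=1$, then

$$a'x=\beta+\frac{2T}N-2\sum_{k:\,x_k=-1}a_k.$$

Substitution verifies the following three statements. In each, no sign vector lies exactly at the threshold.

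1) If $a_k=N^{-2}$ for $k\ge2$, then $a'x>1$ exactly on $\mathcal E$.

2) If $a_k=1/N$ for $k\ge2$, then $a'x>1$ for exactly one $x$.

3) If $a_2=1/N$ and $a_k=1/(2N)$ for $k\ge3$, then $a'x>1-1/(2N)$ for exactly $N-1$ vectors $x$.

Choices 2) and 3) give the last two assertions of the theorem.

For the first assertion, let $e(x)=1$ on $\mathcal E$ and $e(x)=-1$ elsewhere. Using $z_+=z+(-z)_+$ on $\mathcal E$, we obtain for every $c\in\mathcal C$

$$G_c(1)=P(\mathcal E)(m'a-1)+\sigma|c|\,\mathbf E\Psi\!\left(\frac{e(x)(a'x-1)}{\sigma|c|}\right).$$

The first term is constant on $\mathcal C$. The second is $o(\sigma)$ for choice 1), and hence also at the minimizer $c_*$. Since $|c_*|\ge1$ and $\Psi$ is positive and decreasing, the argument of $\Psi$ at $c_*$ tends to $+\infty$ for every $x$.

The conditional probability that $c_*'w>1$ therefore tends to 1 on $\mathcal E$ and to 0 elsewhere. Thus $p_{\rm SE}\to N2^{-N}$. $\square$

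### G. Proof of Theorem 4.2

Since $\rho$ is not affine on $[0,\infty)$, there is an $A>0$ for which its one-sided derivatives satisfy $\rho'_-(2A)>\rho'_+(0)$. Put

$$\overline\rho(z)=\tfrac12[\rho(z+A)+\rho(z-A)],\qquad\Phi(a)=\mathbf E\overline\rho(a'x),\quad a\in\mathbb R^3.$$

The function $\Phi$ is the noiseless cost. It is continuous and tends to infinity with $|a|$.

The left derivative of $\overline\rho$ at $A$ is $g_-=[\rho'_-(2A)-\rho'_+(0)]/2>0$. Let $g_+$ be its right derivative there, and choose $\mu\in(0,1)$ with $(1-\mu)g_+<(1+\mu)g_-$. Put $a^0=(A,0,0)'$ and $a^1=(A-\mu\theta,\theta,0)'$. For a sufficiently small $\theta>0$,

$$\Phi(a^1)=\tfrac12\big[\overline\rho(A+(1-\mu)\theta)+\overline\rho(A-(1+\mu)\theta)\big]<\Phi(a^0).$$

Use the system with $m=(1,\mu,\mu)'$ and $\beta=\nu A$, where $0<\nu<1$. The plane (9) contains $\nu a^0$ and $\nu a^1$. The first of these opens the eye, so $p_{\rm SE}$ decays exponentially by Theorem 2.7.

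Every point of the plane with $\sum_k|a_k|\le A$ satisfies

$$(1-\mu)(|a_2|+|a_3|)\le(1-\nu)A.$$

Such points converge uniformly to $a^0$ as $\nu\uparrow1$. Fix $\nu$ so close to 1 that all of them have $\Phi(a)>\Phi(\nu a^1)$.

By Jensen's inequality, the noisy cost is at least $\Phi$. It also converges to $\Phi$ pointwise as $\sigma\to0$. The residual vectors of the minimizers $c_\sigma$ are therefore bounded, and each limit point $a$ satisfies $\Phi(a)\le\Phi(\nu a^1)$. Hence $\sum_k|a_k|>A$. One of the eight sign vectors then has $a'x>A$, and its conditional error probability tends to 1 along the corresponding subsequence. $\square$

### H. Proof of Proposition 5.1

We use the following result [2], in the form applied in [1]. For every constant $g$, given sets $S_1,\dots,S_m$ and an integer $k\ge1$, it is NP-hard to distinguish two cases: some $k$ of the sets partition the ground set, or every cover uses more than $gk$ sets.

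Let $\mathcal Z$ be the affine space of $z\in\mathbb R^m$ with $\sum_{j:\,u\in S_j}z_j=1$ for every ground element $u$. If $\mathcal Z$ is empty, there is no partition. Otherwise, parametrize it by its free coordinates $\theta$.

Take $s=(1,0,\dots,0)'$, so that $c=(1,\theta')'$. Introduce $2m$ interferers whose residual amplitudes are the affine functions $4+z_j$ and $4-z_j$ of $\theta$. Set $A=8m-8+1/m$.

Suppose $z$ is the indicator of a partition by $k$ sets. Then $k+1$ bit patterns produce interference above $A$, and all others produce at most $A-1/m$. A sufficiently small $\sigma$ of polynomial bit length gives $p_{\min}\le(k+2)4^{-m}$.

For any $z\in\mathcal Z$, the sets with $z_j\ge1/m$ form a cover. For each such $j$, the pattern whose only negative bit multiplies $4-z_j$ produces interference above $A$. It contributes at least $4^{-m}/2$ to the BER.

When a partition exists, a detector with $P_e(c)\le Cp_{\min}$ therefore yields a cover by at most $2C(k+2)\le6Ck$ sets. Taking $g=6C$ completes the reduction. $\square$
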